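\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Coll}{\mathcal{C}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\begin{frontmatter}

\title{An elementary proof of consistency for model-based clustering
with loci selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When genotyped individuals are clustered with a mixture model, one must
decide how many populations there are and which loci distinguish them.
Toussile and Gassiat (2008) proved that the Bayesian Information
Criterion (BIC) makes both choices consistently, provided that every
genotype has positive probability.

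We give a short proof that uses no limit theorem of probability.
Wahlund's variance identity determines the true model. One deterministic
inequality compares it with all its competitors, too small or too large,
and Markov's inequality concludes. The positivity assumption is not
needed, and neither is an upper bound on the number of populations.
\end{abstract}

\begin{keyword}
Mixture Models \sep Loci Selection \sep BIC \sep Hellinger Distance
\sep Wahlund Effect
\end{keyword}

\end{frontmatter}

\section{Introduction}

A sample of individuals often mixes several populations that only their
genotypes can tell apart. Finite mixtures are a standard way to recover
these populations, as in \emph{Pritchard et al.} (2000) \cite{PSD}. Some
loci may have the same allele frequencies in every population, and they
only add noise to the clustering. \emph{Toussile and Gassiat} (2008)
\cite{TG08} therefore proposed to choose by BIC both the number $K$ of
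populations and the set $S$ of relevant loci. Their main result
\cite[Theorem 3.1]{TG08} is that this choice is consistent when all
genotypes have positive probability.

Their proof has three parts. Two lemmas on inclusions and intersections
of models show that there is a smallest true model. Larger models are
excluded by the chi-square limit of the multinomial likelihood ratio.
False models take most of the work: the likelihood is first restricted
to distributions bounded away from zero, then a Glivenko--Cantelli
argument is applied, and finally the Kullback--Leibler divergence is
minimized over the restricted model.

The journal version, \emph{Toussile and Gassiat} (2009) \cite{TG09},
allows more general penalties and keeps the truncation step.
\emph{Bontemps and Toussile} (2013) \cite{BT} prove an oracle inequality
for the same models and rely on \cite{TG09} for consistency. For a
related discrete mixture, \emph{Ahn and Kasahara} (2026)
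\cite[Proposition S.3]{AK} obtain consistency with component
probabilities restricted to $[\epsilon,1-\epsilon]$. In general mixtures,
small and large models are usually treated separately by empirical
process methods, as in \emph{Keribin} (2000) \cite{Ker} and
\emph{Gassiat and van Handel} (2013) \cite{GvH}. \emph{Nguyen and Hirose}
(2026) \cite{NH} follow the same scheme in factor analysis.

In this article, the two lemmas are replaced by a variance identity, and
the two asymptotic arguments by a single three-line inequality. The
ingredients are classical. The identity is due to \emph{Wahlund} (1928)
\cite{Wah}. Bounding a log-likelihood ratio by a centered sum minus a
squared Hellinger distance is a standard device, see \emph{van de Geer}
(2000) \cite{vdG} and \cite{GvH}, and \emph{Gassiat} (2002) \cite{Gas}
for related inequalities. Controlling all the large models by one
statistic of the full multinomial table is an idea of \cite{TG08}. Our
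observation is that half of the Hellinger term is enough to reduce the
centered sum to Pearson's statistic, whose mean is explicit, and that the
other half excludes the false models with no further work.

Section \ref{model} sets up the models and identifies the true one.
Section \ref{consistency} proves the theorem, without using any result
of the works above. Section \ref{examples} gives two examples and
Section \ref{discussion} some extensions.

\section{Model and methods}\label{model}

We recall the estimator of \cite{TG08} in sub-section \ref{notations},
and describe its target in sub-section \ref{identifiability}.

\subsection{Notations and estimation method}\label{notations}

There are $L$ loci, and locus $l$ has alleles $1,\ldots,A_l$, with
$A_l\geq2$. A genotype is a sequence $u=(u^1,\ldots,u^L)$, where
$u^l=\{u^l_1,u^l_2\}$ is an unordered pair of possibly equal alleles of
locus $l$. Write $\X$ for the finite set of genotypes. We observe
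independent genotypes $X_1,\ldots,X_n$ with common distribution $P_0$.

A parameter $\theta=(\pi,\alpha)$ with $K$ populations consists of
\begin{itemize}
\item proportions $\pi_1,\ldots,\pi_K>0$ with sum $1$;
\item a probability vector
$\alpha_{k,l,\cdot}=(\alpha_{k,l,j})_{1\le j\leq A_l}$ of allele
frequencies for each population $k$ and locus $l$.
\end{itemize}
With Hardy--Weinberg and linkage equilibrium in each population, it
defines the distribution
\begin{equation}\label{mixture}
P_\theta(u)=\sum_{k=1}^K\pi_k\prod_{l=1}^L
\bigl(2-\mathbf{1}_{[u^l_1=u^l_2]}\bigr)\,
\alpha_{k,l,u^l_1}\,\alpha_{k,l,u^l_2}.
\end{equation}
For $S\subseteq\{1,\ldots,L\}$, let $\Theta_{(K,S)}$ be the set of these
parameters such that $\alpha_{k,l,\cdot}$ does not depend on $k$ when
$l\notin S$, and let $\M_{(K,S)}=\{P_\theta:\theta\in\Theta_{(K,S)}\}$.
The dimension of $\Theta_{(K,S)}$ is
\begin{equation}\label{dimension}
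d_{(K,S)}=\sum_{l=1}^L(A_l-1)+(K-1)\Bigl(1+\sum_{l\in S}(A_l-1)\Bigr).
\end{equation}
The competing models are indexed by
\[
\Coll=\{(1,\emptyset)\}\cup
\{(K,S):2\leq K\leq K_{\max},\ S\neq\emptyset\},
\]
and, as in \cite{TG08}, $P_0$ is assumed throughout to belong to one of
them. Let $\ell_n(Q)=\sum_{i=1}^n\ln Q(X_i)$. The estimator
$(\widehat K_n,\widehat S_n)$ is any maximizer over $\Coll$ of
\begin{equation}\label{bic}
\BIC(K,S)=2\sup_{Q\in\M_{(K,S)}}\ell_n(Q)-d_{(K,S)}\ln n.
\end{equation}

Two conventions deserve a comment. First, \cite{TG08} lists the pairs
$(1,S)$ with $S\neq\emptyset$. They all have the same model and the same
dimension, so we merge them into $(1,\emptyset)$, following \cite{BT}.
This does not affect the theorem when $P_0$ has at least two
populations, and it gives the true set of loci a meaning when $P_0$ has
only one. Second, our lists of alleles are fixed. If they are read from
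the sample, then with probability tending to $1$ they are the lists of
alleles of positive frequency, so consistency is unaffected.

\subsection{Identifiability of $(K,S)$}\label{identifiability}

For $X\sim P_0$, let
\[
p_{l,j}=P_0\bigl(X^l=\{j,j\}\bigr)
+\frac12\sum_{j'\neq j}P_0\bigl(X^l=\{j,j'\}\bigr)
\]
be the overall frequency of allele $j$ at locus $l$, and let
\[
W_l=\sum_{j=1}^{A_l}\Bigl[P_0\bigl(X^l=\{j,j\}\bigr)-p_{l,j}^2\Bigr]
\]
be the excess of homozygotes at that locus. Both depend on $P_0$ alone.

\begin{definition}
$K_0$ is the least number of populations of a parameter $\theta$ with
$P_\theta=P_0$, and $S_0=\{l:W_l>0\}$.
\end{definition}

By the next lemma, $K_0$ and $S_0$ are the smallest $K$ and the smallest
$S$ among the models containing $P_0$. This is how they are defined in
\cite{TG08}.

\begin{lemma}\label{true}
The pair $(K_0,S_0)$ lies in $\Coll$, and $P_0\in\M_{(K_0,S_0)}$. If
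$P_0$ is in the closure of $\M_{(K,S)}$ for another pair
$(K,S)\in\Coll$, then $K\geq K_0$, $S\supseteq S_0$ and
$d_{(K,S)}\geq d_{(K_0,S_0)}+1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{true}]
Let $\theta$ be any parameter with $P_\theta=P_0$. By \eqref{mixture},
$P_0(X^l=\{j,j\})=\sum_k\pi_k\alpha_{k,l,j}^2$ and
$p_{l,j}=\sum_k\pi_k\alpha_{k,l,j}$. This gives Wahlund's identity
\begin{equation}\label{wahlund}
W_l=\sum_j\sum_k\pi_k\,(\alpha_{k,l,j}-p_{l,j})^2.
\end{equation}
Hence, \emph{for every such $\theta$, the loci at which the populations
differ are exactly those of $S_0$.} Taking $\theta$ with $K_0$
populations shows that $P_0\in\M_{(K_0,S_0)}$. It also shows that
$S_0=\emptyset$ if and only if $K_0=1$, so $(K_0,S_0)\in\Coll$.

Now let $P_0$ be in the closure of $\M_{(K,S)}$. Allowing zero
proportions makes $\Theta_{(K,S)}$ compact, and \eqref{mixture} is
continuous in $\theta$, so $P_0=P_\theta$ for some $\theta$ in this
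compact set. Delete the populations of proportion zero. What remains is
a parameter for $P_0$ with at most $K$ populations, which agree outside
$S$. Thus $K\geq K_0$ and $S\supseteq S_0$. If $(K,S)\in\Coll$ differs
from $(K_0,S_0)$, then $K\geq2$ and one of these two relations is
strict, so the integer \eqref{dimension} is strictly larger at $(K,S)$.
\end{proof}

\section{Consistency}\label{consistency}

The following statement contains Theorem 3.1 of \cite{TG08}, which gives
the limit under the additional assumption
\[
(H):\quad P_0(u)>0\ \text{ for all }u\in\X.
\]

\begin{theorem}\label{main}
There is an integer $n_0$, depending on $P_0$, such that for all
$n\geq n_0$,
\[
P_0\Bigl[(\widehat K_n,\widehat S_n)\neq(K_0,S_0)\Bigr]
\leq\frac{4(|\X|-1)}{\ln n}.
\]
In particular,
$P_0\bigl[(\widehat K_n,\widehat S_n)=(K_0,S_0)\bigr]\to1$ as
$n\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
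Write $p_u=P_0(u)$ and $\X_0=\{u\in\X:p_u>0\}$. We work on the almost
sure event that all observations lie in $\X_0$. Let $n_u$ be the number
of observations equal to $u$. Pearson's statistic, and the squared
Hellinger distance from $P_0$ to a distribution $Q=(q_u)_{u\in\X}$, are
\[
T_n=\sum_{u\in\X_0}\frac{(n_u-np_u)^2}{np_u},
\qquad
h^2(Q)=\sum_{u\in\X}\bigl(\sqrt{q_u}-\sqrt{p_u}\bigr)^2.
\]
Since $n_u$ has mean $np_u$ and variance $np_u(1-p_u)$, we have
$E[T_n]=|\X_0|-1$. One inequality will serve for all the models.

\begin{proposition}\label{key}
For every probability distribution $Q$ on $\X$,
\[
2\ell_n(Q)-2\ell_n(P_0)\leq4T_n-n\,h^2(Q).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{key}]
With all sums taken over $\X_0$,
\begin{align*}
\ell_n(Q)-\ell_n(P_0)
&\leq2\sum n_u\Bigl(\sqrt{q_u/p_u}-1\Bigr)\\
&=2\sum\frac{n_u-np_u}{\sqrt{p_u}}\bigl(\sqrt{q_u}-\sqrt{p_u}\bigr)
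  -n\,h^2(Q)\\
&\leq2T_n+\frac n2\,h^2(Q)-n\,h^2(Q).
\end{align*}
The first line uses $\ln x\leq2(\sqrt x-1)$ for $x\geq0$, with
$\ln0=-\infty$. The second uses $h^2(Q)=2-2\sum\sqrt{p_uq_u}$. The third
applies $2ab\leq\frac2na^2+\frac n2b^2$ to each term.
\end{proof}

Let $h^2_{(K,S)}$ be the infimum of $h^2(Q)$ over $Q\in\M_{(K,S)}$, and
define the non-random quantity
\[
g_n(K,S)=n\,h^2_{(K,S)}+\bigl(d_{(K,S)}-d_{(K_0,S_0)}\bigr)\ln n.
\]
Since $P_0\in\M_{(K_0,S_0)}$, we have
$\BIC(K_0,S_0)\geq2\ell_n(P_0)-d_{(K_0,S_0)}\ln n$. Proposition
\ref{key} therefore gives, for all $(K,S)$ at once,
\begin{equation}\label{comparison}
\BIC(K,S)-\BIC(K_0,S_0)\leq4T_n-g_n(K,S).
\end{equation}
By Lemma \ref{true}, each $(K,S)\neq(K_0,S_0)$ in $\Coll$ satisfies
$h^2_{(K,S)}>0$ or $d_{(K,S)}\geq d_{(K_0,S_0)}+1$. As $\Coll$ is finite,
there is an $n_0\geq2$ such that $g_n(K,S)\geq\ln n$ for all these pairs
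and all $n\geq n_0$. For such $n$, by \eqref{comparison}, a wrong pair
can maximize BIC only if $4T_n\geq\ln n$. By Markov's inequality, this
event has probability at most $4E[T_n]/\ln n\leq4(|\X|-1)/\ln n$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Reading $S_0$ from the homozygotes}

The first simulation of \cite{TG08} has two populations, with
$\pi=(0.3,0.7)$, and four biallelic loci. The frequencies of the first
allele in the two populations differ by $\delta_l=0.45$, $0.35$, $0$ and
$0$ at the four loci. Here \eqref{wahlund} reads
$W_l=2\pi_1\pi_2\delta_l^2$. So $W_1=0.08505$, $W_2=0.05145$ and
$W_3=W_4=0$, which gives $S_0=\{1,2\}$.

\subsection{Private alleles}

Suppose that, at some locus, allele $1$ occurs only in the first
population and allele $2$ only in the second. Both alleles are eventually
observed, but the heterozygote $\{1,2\}$ has probability zero. So $(H)$
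can fail even when only observed alleles are retained. Theorem \ref{main}
covers this case.

\section{Discussion}\label{discussion}

The data enter the right side of \eqref{comparison} only through $T_n$,
which is the same for every model. This is why the proof needs no
limiting distribution, no uniform law of large numbers and no union bound
over models. Truncation is unnecessary because $\ln Q$ is only ever
bounded from above. Three extensions follow directly.

\emph{No bound on the number of populations.} Theorem \ref{main} holds
with $K_{\max}=\infty$. Indeed, only the pairs with
$d_{(K,S)}\leq d_{(K_0,S_0)}$ put a condition on $n_0$, and there are
finitely many of them because $d_{(K,S)}\geq K-1$. A maximizer still
exists for $n\geq2$, because $\BIC(K,S)\leq-(K-1)\ln n$.

\emph{Other penalties.} Let $K_{\max}$ be finite and, in the spirit of
\cite{TG09}, replace $d_{(K,S)}\ln n$ in \eqref{bic} by a non-random
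penalty $\pen_n(K,S)=o(n)$. Assume that
$\pen_n(K,S)-\pen_n(K_0,S_0)\to\infty$ whenever
$d_{(K,S)}>d_{(K_0,S_0)}$. Then \eqref{comparison} holds with
\[
g_n(K,S)=n\,h^2_{(K,S)}+\pen_n(K,S)-\pen_n(K_0,S_0).
\]
The minimum $\gamma_n$ of $g_n$ over the wrong pairs tends to infinity by
Lemma \ref{true}. For large $n$, the error probability is thus at most
$4(|\X|-1)/\gamma_n$, which tends to $0$.

\emph{Almost sure consistency.} The law of the iterated logarithm for
Bernoulli trials \cite{Khi} gives $n_u-np_u=O(\sqrt{n\ln\ln n})$ almost
surely, for each $u$. Hence $T_n=O(\ln\ln n)$ almost surely, and
$4T_n<\ln n$ eventually. So, with probability one, BIC selects
$(K_0,S_0)$ for all large $n$.

The bound in Theorem \ref{main} is not meant to be sharp, since $|\X|$
grows exponentially with $L$. Like the theorem of \cite{TG08}, it concerns
the exact maximizer of \eqref{bic}. Whether the EM algorithm and a
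stepwise search reach that maximizer is a separate question.

\begin{thebibliography}{99}

\bibitem{AK} Y. Ahn and H. Kasahara. Event-study designs for discrete
outcomes with latent transition heterogeneity. arXiv:2603.07914, 2026.

\bibitem{BT} D. Bontemps and W. Toussile. Clustering and variable
selection for categorical multivariate data. \emph{Electron. J. Stat.},
7:2344--2371, 2013.

\bibitem{Gas} E. Gassiat. Likelihood ratio inequalities with applications
to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
38:897--906, 2002.

\bibitem{GvH} E. Gassiat and R. van Handel. Consistent order estimation
and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59:1115--1128,
2013.

\bibitem{Ker} C. Keribin. Consistent estimation of the order of mixture
models. \emph{Sankhy\=a Ser. A}, 62:49--66, 2000.

\bibitem{Khi} A. Khintchine. \"Uber einen Satz der
Wahrscheinlichkeitsrechnung. \emph{Fund. Math.}, 6:9--20, 1924.

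\bibitem{NH} H. D. Nguyen and K. Hirose. Consistency of the Bayesian
information criterion for model selection in exploratory factor analysis.
arXiv:2604.07998, 2026.

\bibitem{PSD} J. K. Pritchard, M. Stephens and P. Donnelly. Inference of
population structure using multilocus genotype data. \emph{Genetics},
155:945--959, 2000.

\bibitem{TG08} W. Toussile and E. Gassiat. Model-based clustering using
multi-allelic loci data with loci selection. arXiv:0812.1388, 2008.

\bibitem{TG09} W. Toussile and E. Gassiat. Variable selection in
model-based clustering using multilocus genotype data. \emph{Adv. Data
Anal. Classif.}, 3:109--134, 2009.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem{Wah} S. Wahlund. Zusammensetzung von Populationen und
Korrelationserscheinungen vom Standpunkt der Vererbungslehre aus
betrachtet. \emph{Hereditas}, 11:65--106, 1928.

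\end{thebibliography}
\end{document}
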